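# On the Definiteness of the Tanimoto Transformation: A Proof by One Eigenvector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardner, Duncan, Kanno, and Selmic proved that $K(x,y)/[K(x,x)+K(y,y)-K(x,y)]$ is a positive definite kernel whenever $K$ is. Their proof, like a later one by Tripp et al., rests on a series or integral expansion of the quotient. In this paper we clear the denominator and test the resulting identity on one eigenvector. The proof takes a few lines, assumes only the spectral theorem for real symmetric matrices, and covers the strict form of the theorem at the same time. Its equality case shows that the quotient is strictly positive definite exactly when $K$ separates points, which includes the strict definiteness of the Jaccard index.

## I. Introduction

This paper concerns the reason why the Tanimoto normalization of a positive definite (PD) kernel is again PD. The normalization is

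$$
\mathrm T[K](x,y)=\frac{K(x,y)}{K(x,x)+K(y,y)-K(x,y)}, \tag{1}
$$

with the value $1$ assigned when $K(x,x)=K(y,y)=0$. If $K$ measures the intersection of two sets, then the denominator measures their union, and (1) is the Jaccard index.

The case of sets came first. Gower [2] showed that Jaccard matrices are positive semi-definite, and Ralaivola et al. [3] used this to obtain the Tanimoto kernel on binary vectors. Bouchard et al. [4] proved strict definiteness. For finite sets, semi-definiteness also follows quickly from Broder's description of the index as the collision probability of a random hash [5]; see Zhang [6] for a recent account. That argument cannot reach general kernels, for which (1) may be negative.

The general statement is the main theorem of Gardner et al. [1, Theorem 3]. They show that the denominator of (1) is conditionally negative definite (CND), quote the fact that a positive-valued CND kernel has a PD reciprocal, and multiply by $K$ using the Schur product theorem [7]. Most of the work lies in the quoted fact. Its standard proof combines Schoenberg's theorem on exponentials of CND kernels with a Laplace integral [8].

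Tripp et al. [9, Theorem 4.1] later treated the dot product on $\mathbb R^d$, to which the general case reduces. Theirs is the simplest earlier route that we know, and it starts from

$$
\frac{\langle u,v\rangle}{\|u\|^2+\|v\|^2-\langle u,v\rangle}
=\sum_{r=1}^\infty\frac{\langle u,v\rangle^r}{(\|u\|^2+\|v\|^2)^r}.
$$

This route requires the definiteness of the Cauchy kernel $1/(a+b)$, the Schur product theorem for each term, convergence of the series, and a passage to the limit.

### A. Contributions

- Section III proves the theorem of Gardner et al. for arbitrary PD kernels, together with the strict version that they state after it. The proof uses no series, integral, limit, CND kernel, or Cauchy kernel. We then recover their corollary on the biotope transform.
- Section IV uses the same computation to determine exactly when $\mathrm T[K]$ is strictly PD. The theorem of Bouchard et al. follows, for multisets as well as sets.

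We begin by listing everything that the proof assumes.

## II. Preliminaries

### A. Kernels

Our terminology agrees with [1].

**Definition 1.** A symmetric function $K:X\times X\to\mathbb R$ is *PD* if

$$
\sum_{i,j=1}^n c_ic_jK(x_i,x_j)\ge 0
$$

for all distinct $x_1,\dots,x_n\in X$ and all $\mathbf c\in\mathbb R^n$. It is *strictly PD* if the sum is positive whenever $\mathbf c\neq\mathbf 0$. It is *CND* if instead the sum is at most $0$ whenever $\sum_i c_i=0$.

The non-strict conditions extend to lists with repeated points, by adding the coefficients of equal points.

### B. Symmetric Matrices

By the spectral theorem, a real symmetric $n\times n$ matrix can be written $M=\sum_k\lambda_k\mathbf v_k\mathbf v_k^\intercal$, where the $\mathbf v_k$ form an orthonormal basis. Two facts are immediate.

**(F1)** If $\lambda$ is the least eigenvalue of $M$, then $\mathbf z^\intercal M\mathbf z\ge\lambda\|\mathbf z\|^2$ for every $\mathbf z$, with equality only if $M\mathbf z=\lambda\mathbf z$.

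**(F2)** If $M$ is positive semi-definite, then $M_{ij}=\langle\mathbf u_i,\mathbf u_j\rangle=\sum_k u_{ik}u_{jk}$ for some $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^n$. One may take $u_{ik}=\sqrt{\lambda_k}\,(\mathbf v_k)_i$.

When (F2) is applied to the matrix $[K(x_i,x_j)]$ of a PD kernel, the denominator of (1) becomes

$$
\tfrac12\left(\|\mathbf u_i\|^2+\|\mathbf u_j\|^2+\|\mathbf u_i-\mathbf u_j\|^2\right).
$$

This vanishes only if $\mathbf u_i=\mathbf u_j=\mathbf 0$, the case in which the value $1$ was assigned. Hence $\mathrm T[K]$ is well defined, symmetric, and equal to $1$ on the diagonal.

## III. The Transformation Preserves Definiteness

The idea is borrowed from the classical theory of Lyapunov equations. If $\Delta$ is a positive definite matrix, $T$ is symmetric, and $\Delta T+T\Delta$ is positive semi-definite, then testing on an eigenvector of $T$ shows that $T$ is positive semi-definite (see Bhatia [10, Ch. 1]). Schneider [11] extended Lyapunov's theorem to equations with further positivity-preserving terms, using Perron–Frobenius theory. We need neither result. Our observation is that (1) is an equation of this kind, in which the further term can absorb only half of the left side when the least eigenvalue is negative.

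**Theorem 1** (Gardner et al. [1]). *Let $X$ be any set. If $K:X\times X\to\mathbb R$ is PD, then so is $\mathrm T[K]$. If $K$ is strictly PD, then so is $\mathrm T[K]$.*

*Proof.* Fix distinct $x_1,\dots,x_n$, and let $G$ and $T$ be the matrices of $K$ and $\mathrm T[K]$ on these points. Clearing the denominator in (1) gives

$$
(G_{ii}+G_{jj})\,T_{ij}=G_{ij}+G_{ij}T_{ij}, \tag{2}
$$

which reads $0=0$ when $G_{ii}=G_{jj}=0$.

Let $\lambda$ be the least eigenvalue of $T$, let $\mathbf c$ be a unit eigenvector for it, and put $s=\sum_i c_i^2G_{ii}\ge0$. Write $G_{ij}=\sum_k u_{ik}u_{jk}$ by (F2), and set $\mathbf z_k=(c_iu_{ik})_{i=1}^n$, so that $\sum_k\|\mathbf z_k\|^2=s$.

Multiply (2) by $c_ic_j$ and sum over $i$ and $j$. Using $T\mathbf c=\lambda\mathbf c$ on the left and (F1) on the right, we get

$$
2\lambda s=\mathbf c^\intercal G\mathbf c+\sum_k\mathbf z_k^\intercal T\mathbf z_k\;\ge\;\mathbf c^\intercal G\mathbf c+\lambda s. \tag{3}
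$$

Therefore

$$
\lambda s\ge\mathbf c^\intercal G\mathbf c\ge0. \tag{4}
$$

If $s>0$, then $\lambda\ge0$. If $s=0$, then $G_{ii}=0$ whenever $c_i\ne0$, so the convention in (1) gives $\lambda=\mathbf c^\intercal T\mathbf c=(\sum_i c_i)^2\ge0$. Finally, if $K$ is strictly PD, then (4) gives $\lambda s>0$, and so $\lambda>0$. ∎

Splitting $\sum_{i,j}c_ic_jG_{ij}T_{ij}$ into the terms $\mathbf z_k^\intercal T\mathbf z_k$ is the familiar step that proves Schur's product theorem [7]. Both earlier routes rely on that theorem in addition to their analytic ingredients. Here the step is written out and used once, and the equation $T\mathbf c=\lambda\mathbf c$ replaces everything else.

The result on the biotope transform now follows by the same deduction as in [1]. We include the standard centering identity [8] so that nothing is left to a citation.

**Corollary 1** (Gardner et al. [1]). *If $D$ is a CND kernel on $X$ and $p\in X$, then*

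$$
\frac{2D(x,y)-D(x,x)-D(y,y)}{D(x,p)+D(y,p)+D(x,y)-D(x,x)-D(y,y)-D(p,p)} \tag{5}
$$

*is CND, where $0/0$ is read as $0$.*

*Proof.* Put $K(x,y)=D(x,p)+D(y,p)-D(x,y)-D(p,p)$. Given $x_1,\dots,x_n$ and $c_1,\dots,c_n$, set $x_0=p$ and $c_0=-\sum_{i=1}^n c_i$. Expanding gives

$$
\sum_{i,j=1}^n c_ic_jK(x_i,x_j)=-\sum_{i,j=0}^n c_ic_jD(x_i,x_j)\ge0,
$$

so $K$ is PD. The numerator of (5) equals $K(x,x)+K(y,y)-2K(x,y)$, and its denominator equals that of (1). Thus (5) is $1-\mathrm T[K]$. The constant $1$ contributes nothing to a quadratic form whose coefficients sum to zero, so Theorem 1 completes the proof. ∎

## IV. The Equality Case: Strict Definiteness of the Jaccard Index

The intersection kernel is not strictly PD, because the indicator functions of two disjoint sets and their union are linearly dependent. Theorem 1 therefore does not by itself give the result of Bouchard et al. [4]. That result comes from the equality case of (3).

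Say that a PD kernel $K$ *separates points* if $K(x,x)+K(y,y)>2K(x,y)$ for all $x\ne y$. Equivalently, distinct points always receive distinct vectors in (F2).

**Proposition 1.** *For a PD kernel $K$, the kernel $\mathrm T[K]$ is strictly PD if and only if $K$ separates points.*

*Proof.* If $K(x,x)+K(y,y)=2K(x,y)$ for some $x\ne y$, then the matrix of $\mathrm T[K]$ on $\{x,y\}$ has all entries $1$ and is singular.

Conversely, let $K$ separate points, and keep the notation of the proof of Theorem 1. Suppose that $\lambda=0$, and choose the unit null vector $\mathbf c$ of $T$ to have as few nonzero entries as possible. The equality in (3) expresses $0$ as a sum of non-negative terms. Each term therefore vanishes, and (F1) gives $T\mathbf z_k=\mathbf 0$ for every $k$.

Fix $m$ with $c_m\ne0$. The null vector $\mathbf z_k-u_{mk}\mathbf c$ has entries $c_i(u_{ik}-u_{mk})$. It vanishes at $i=m$ and wherever $\mathbf c$ does, so by minimality it is zero. Since this holds for every $k$, we have $\mathbf u_i=\mathbf u_m$ whenever $c_i\ne0$. The $\mathbf u_i$ are distinct, so $c_m$ is the only nonzero entry of $\mathbf c$. Then $0=\mathbf c^\intercal T\mathbf c=T_{mm}=1$, a contradiction. ∎

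To apply this, represent a multiset $A$ by a non-negative integrable density $\chi_A$ on a measure space $(\Omega,\nu)$, and identify densities that agree almost everywhere. The intersection kernel

$$
K(A,B)=\int_\Omega\min\{\chi_A,\chi_B\}\,\mathrm d\nu
$$

is PD, as one sees by integrating over $\Omega$ the standard identity

$$
\sum_{i,j=1}^n c_ic_j\min\{a_i,a_j\}=\int_0^\infty\Big(\sum_{i:\,a_i>t}c_i\Big)^2\mathrm dt\qquad(a_i\ge0).
$$

It separates points because $K(A,A)+K(B,B)-2K(A,B)=\int_\Omega|\chi_A-\chi_B|\,\mathrm d\nu$. By Proposition 1, the Jaccard index

$$
\mathrm T[K](A,B)=\frac{\int_\Omega\min\{\chi_A,\chi_B\}\,\mathrm d\nu}{\int_\Omega\max\{\chi_A,\chi_B\}\,\mathrm d\nu}
$$

is strictly PD. Taking indicator functions and counting measure on a finite set gives the theorem of [4].

## V. Conclusion

We proved the theorem of Gardner et al., including its strict form, by evaluating the defining relation (2) on an eigenvector for the least eigenvalue. The equality case characterized strict definiteness and gave a short proof that the Jaccard index is strictly PD.

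The argument has two limitations. Unlike the series of Tripp et al., it supplies no explicit features for approximating the kernel. Also, when $G$ is singular, Proposition 1 shows that $\lambda>0$ without estimating it. We do not know whether (3) leads to a useful lower bound in terms of the distances between the vectors $\mathbf u_i$.

## Appendix: Nested Transformations of Real Order

Gardner et al. [1, Appendix A] show that applying (1) $r\ge1$ times produces

$$
\mathrm T_r[K](x,y)=\frac{K(x,y)}{2^{r-1}[K(x,x)+K(y,y)]-(2^r-1)K(x,y)},
$$

and they suggest letting $r$ vary continuously. We take this formula as the definition for real $r\ge0$, with the same convention as in (1). The proof above handles the whole family directly.

**Proposition 2.** *Theorem 1 holds for $\mathrm T_r$ for every real $r\ge0$, and Proposition 1 holds for $\mathrm T_r$ for every real $r>0$.*

*Proof.* Put $q=2^r\ge1$. The denominator is

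$$
\tfrac12\left(\|\mathbf u_i\|^2+\|\mathbf u_j\|^2+(q-1)\|\mathbf u_i-\mathbf u_j\|^2\right).
$$

Thus the matrix $T$ of $\mathrm T_r[K]$ is well defined, and $T_{ij}=1$ whenever $\mathbf u_i=\mathbf u_j$. Relation (2) becomes $\frac q2(G_{ii}+G_{jj})T_{ij}=G_{ij}+(q-1)G_{ij}T_{ij}$, and (3) becomes

$$
q\lambda s=\mathbf c^\intercal G\mathbf c+(q-1)\sum_k\mathbf z_k^\intercal T\mathbf z_k\ge\mathbf c^\intercal G\mathbf c+(q-1)\lambda s.
$$

This yields (4), and the proof of Theorem 1 ends as before. If $q>1$ and $\lambda=0$, the equality again forces $T\mathbf z_k=\mathbf 0$ for every $k$, so the proof of Proposition 1 also applies. ∎
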